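# Online Scheduling with Uncertain Weights under Precedence Constraints: Factor 1+√ρ without Randomization and 2+ε with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated nonpreemptive scheduling of $n$ precedence-constrained jobs on one machine, with the total weighted completion time as the loss. In each of $T$ trials, the processing times and weights are revealed after the schedule is chosen. Each weight is known beforehand only up to a factor $\rho$. We give a deterministic polynomial-time algorithm whose $(1+\sqrt\rho)$-regret against the best fixed schedule grows at most as $\sqrt T$. We prove that no deterministic algorithm, whatever its running time, has sublinear regret for all $n$ with a smaller factor. For weights in $[1,\rho]$ we determine the optimal deterministic factor exactly for every $n$. It increases from the factor $2-2/(n+1)$ of Fujita, Hatano, Kijima and Takimoto at $\rho=1$ to $n$ as $\rho\to\infty$. In contrast, for fixed $\rho$ and $\varepsilon>0$, we obtain the factor $2+\varepsilon$ in expectation with a randomized algorithm whose running time is polynomial in the input size and $T$.

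## 1 Introduction

Ordering jobs on one machine to minimize their total weighted completion time, subject to precedence constraints, is a classical NP-hard problem. It is denoted by $1|prec|\sum_j w_jC_j$. When the same jobs recur every day, their order often has to be fixed before the data of that day are available.

Fujita, Hatano, Kijima and Takimoto [8] studied this situation for unit weights. They gave a deterministic polynomial-time algorithm with $(2-2/(n+1))$-regret $O(n^2\sqrt T)$. They pointed out that their method has no need for randomness, and they asked how it could be extended to weighted completion times. We determine how far such an extension can go. Their factor survives for arbitrary known weights. However, any uncertainty in the weights forces deterministic algorithms above the factor 2 for large $n$, while efficient randomized algorithms can still approach 2.

We now define the problem. Let $[n]=\{1,\dots,n\}$ be the set of jobs. An acyclic relation $\mathcal A\subset[n]\times[n]$ is given, where $(i,j)\in\mathcal A$ requires $i$ to precede $j$. We write $\prec$ for its transitive closure. A schedule is a total order of the jobs. We represent it by the matrix $X\in\{0,1\}^{n\times n}$ in which $X_{ij}=1$ if and only if $i=j$ or $i$ precedes $j$. Let $\mathcal X$ be the set of schedules that respect $\mathcal A$.

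For processing times $\ell$ and weights $w$, the total weighted completion time is
$$\sum_{i,j}X_{ij}\ell_iw_j=X\cdot(\ell w^\top).$$
For example, the order $2,3,1$ costs $\ell_2(w_1+w_2+w_3)+\ell_3(w_1+w_3)+\ell_1w_1$.

The player knows $\mathcal A$, the horizon $T$, *nominal weights* $u\in(0,1]^n$ and a number $\rho\ge1$. Trial $t$ proceeds as follows.

1. The player chooses $X_t\in\mathcal X$.
2. The adversary reveals $\ell_t\in[0,1]^n$ and $w_t$ with $u\le w_t\le\rho u$.
3. The player loses $X_t\cdot G_t$, where $G_t=\ell_tw_t^\top$.

The adversary fixes its whole sequence in advance. Performance is measured by
$$\alpha\text{-Regret}=\sum_{t=1}^TX_t\cdot G_t-\alpha\min_{X\in\mathcal X}\sum_{t=1}^TX\cdot G_t .$$
The setting of [8] is $u=\mathbf 1$ and $\rho=1$.

Define
$$\alpha_n(\rho)=\max_{b\in\{0,\dots,n\}}\frac{2n\,\bigl(n+(\rho-1)b\bigr)}{n(n+1)+(\rho-1)\,b(b+1)} .$$
We have $\alpha_n(1)=2-2/(n+1)$, and $\alpha_n(\rho)\to n$ as $\rho\to\infty$. For fixed $\rho$, we will see that $\alpha_n(\rho)$ increases to $1+\sqrt\rho$ as $n\to\infty$. Our results are the following.

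- **A deterministic algorithm (Theorem 1).** One polynomial-time algorithm has $\alpha$-regret at most $\alpha\rho n^2\sqrt T$ for $\alpha=1+\sqrt\rho$. The same bound holds for $\alpha=\alpha_n(\rho)$ when $u=\mathbf 1$, and for $\alpha=2-2/(n+1)$ when $\rho=1$.
- **A matching lower bound (Theorem 4).** For $u=\mathbf 1$, $\mathcal A=\emptyset$ and any $\alpha<\alpha_n(\rho)$, every deterministic algorithm has worst-case $\alpha$-regret linear in $T$.
- **A randomized algorithm (Theorem 3).** For fixed $\rho$ and $\varepsilon>0$, expected $(2+\varepsilon)$-regret $O(\rho n^2\sqrt T)$ is achievable in time polynomial in the input size and $T$. When $\mathcal A=\emptyset$, the factor improves to $1+\varepsilon$.

Known conditional hardness results imply that the constant 2 cannot be lowered in polynomial time for general $\mathcal A$ (Section 5).

## 2 Related Research

The closest work is [8]. It runs online gradient descent [22] over the permutahedron intersected with the precedence constraints, and it rounds by sorting. Our deterministic algorithm keeps this division into a gradient step and a rounding step that does not see the loss. With varying weights, however, the loss is not linear in the vector of positions. We therefore use the linear ordering relaxation of Potts [16], and the main task is to round it with a guarantee for every row separately. Our rounding repeatedly selects a winner under the Borda voting rule. Coppersmith et al. [5] analyzed sorting by Borda scores for feedback arc set in tournaments, where the guarantee concerns the total cost.

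Existing methods give the following factors for our problem. For $u=\mathbf 1$, running the algorithm of [8] and ignoring the weights gives $(2-2/(n+1))\rho$. Randomized algorithms can be obtained from offline approximation algorithms by the conversion of Kakade et al. [12] (see also [9]). The offline problem here has a sum of rank-one matrices as its cost. The 2-approximations for $1|prec|\sum_jw_jC_j$ [3, 10, 14] give the factor $2\rho$ for it, and feedback arc set algorithms [6, 17] give $O(\log n\log\log n)$. The approximation scheme of Kenyon-Mathieu and Schudy [13] requires all pairs of jobs to have comparable total costs, and it does not allow precedence constraints. To our knowledge, no factor independent of $n$ and $\rho$ was known, even offline.

Our offline algorithm uses several established tools. These are Sidney's decomposition [18] and its associated lower bound [3, 14], grouping of jobs into geometric ranges (cf. [19, 20]), exhaustive sampling as in Arora et al. [1], and rounding at a common quantile, known in scheduling as $\alpha$-point rounding (see [10]). Lemmas 4 and 6 are the steps that make these tools work for costs that are not of rank one.

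For $\rho=1$, our lower bound reduces to the list update lower bound of Karp and Raghavan, reported in [11]. Fotakis et al. [7] extended that averaging argument to min-sum set cover, and Pacut et al. [15] studied list update with precedence constraints. Chen et al. [4] recently showed that the best factor for online maximum tardiness is of order $\log n$. None of these works treats weighted completion times with varying weights.

## 3 Deterministic Online Algorithm

For a vector $v$ and a set $S$, let $v(S)=\sum_{j\in S}v_j$. The norm $\|\cdot\|$ is Euclidean on the entries, so $\|G_t\|\le\rho n$. Let $\Pi_{\mathcal K}$ be the projection onto a closed convex set $\mathcal K$.

We use the standard inequality for gradient descent [22]. If $Y\in\mathcal K$ and $Z'=\Pi_{\mathcal K}(Z-\eta G)$, then $\|Z'-Y\|\le\|Z-\eta G-Y\|$, and hence
$$(Z-Y)\cdot G\le\frac{\|Z-Y\|^2-\|Z'-Y\|^2}{2\eta}+\frac\eta2\|G\|^2. \tag{1}$$
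All our projections are convex quadratic programs of polynomial size. Their arguments can be truncated to polynomially many bits with a negligible effect on (1), and we ignore this error.

### 3.1 Main Structure

Let $Q$ be the set of matrices $x\in[0,1]^{n\times n}$ such that
$$x_{ii}=1,\qquad x_{ij}+x_{ji}=1\ \ (i\ne j),\qquad x_{ij}=1\ \ ((i,j)\in\mathcal A),$$
$$x_{ik}\le x_{ij}+x_{jk}\quad(i,j,k\in[n]). \tag{2}$$
Every schedule in $\mathcal X$ belongs to $Q$.

**Algorithm 1 (BordaLearn).** Choose any $x_1\in Q$ and let $\eta=1/(\rho\sqrt T)$. For $t=1,\dots,T$:

1. Play $X_t=\mathrm{Rounding}(x_t)$.
2. Observe $G_t$ and set $x_{t+1}=\Pi_Q(x_t-\eta G_t)$.

**Algorithm 2 (Rounding).** The input is $x\in Q$. Start with $R=[n]$. While $R\neq\emptyset$:

1. Choose $i\in R$ that maximizes the score $s_R(i)=\sum_{k\in R}u_kx_{ik}$.
2. Schedule $i$ next and delete it from $R$.

Summing (1) over the trials gives, for every $X\in\mathcal X$,
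$$\sum_{t=1}^T(x_t-X)\cdot G_t\le\frac{n^2}{2\eta}+\frac{\eta T\rho^2n^2}2=\rho n^2\sqrt T. \tag{3}$$
It remains to compare $X_t$ with $x_t$.

### 3.2 Rounding

We first record some properties of the factors. Put $\tau=1+\sqrt\rho$. Since $\rho-1=\tau(\tau-2)$, every real $d$ satisfies
$$\frac\tau2\bigl(1+(\rho-1)d^2\bigr)-\bigl(1+(\rho-1)d\bigr)=\frac{\tau-2}2(1-\tau d)^2\ge0. \tag{4}$$

**Lemma 1.** *We have*
$$\alpha_n(\rho)=\max_{v\in[1,\rho]^n}\frac{n\sum_kv_k}{\sum_kkv_k}. \tag{5}$$
*Moreover, $\alpha_n(\rho)$ increases with $n$ and tends to $1+\sqrt\rho$.*

*Proof.* The ratio in (5) is maximized at a vertex of the box. Among the vertices with $b$ coordinates equal to $\rho$, the denominator is smallest when these are the first $b$ coordinates. This proves (5).

Given $v\in[1,\rho]^n$, define $v'\in[1,\rho]^{n+1}$ by
$$v'_k=\frac{(k-1)v_{k-1}+(n+1-k)v_k}{n},$$
omitting terms with coefficient zero. Then $\sum_k v'_k=\frac{n+1}n\sum_k v_k$ and $\sum_k kv'_k=\frac{n+2}n\sum_k kv_k$. So passing from $(n,v)$ to $(n+1,v')$ multiplies the ratio in (5) by $(n+1)^2/(n(n+2))>1$.

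Finally, with $d=b/n$, the $b$-th term in the definition of $\alpha_n(\rho)$ equals
$$\frac{2(1+(\rho-1)d)}{1+(\rho-1)d^2+(1+(\rho-1)d)/n}.$$
By (4), this is at most $\tau$, and it tends to $\tau$ for $b=\lfloor n/\tau\rfloor$. ∎

The next lemma is the key step. It says that the selected job is fractionally ahead of every subset of the remaining jobs by a definite amount.

**Lemma 2 (Subset Lemma).** *Let $x\in Q$, and let $i$ maximize $s_R$ over $R$. Then every $B\subseteq R$ satisfies*
$$\sum_{j\in B}u_jx_{ij}\ \ge\ \frac{u(B)^2+\sum_{j\in B}u_j^2}{2u(R)} .$$

*Proof.* Let $Y$ be the left-hand side, and let $s=s_R(i)$. The equations defining $Q$ give
$$H:=\sum_{j,k\in B}u_ju_kx_{jk}=\frac12\Bigl(u(B)^2+\sum_{j\in B}u_j^2\Bigr).$$
By the choice of $i$ and then by (2),
$$\begin{aligned}
u(B)\,s\ \ge\ \sum_{j\in B}u_js_R(j)
&=H+\sum_{j\in B}\sum_{k\in R\setminus B}u_ju_kx_{jk}\\
&\ge H+\sum_{j\in B}\sum_{k\in R\setminus B}u_ju_k(x_{ik}-x_{ij})\\
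&=H+u(B)(s-Y)-\bigl(u(R)-u(B)\bigr)Y\\
&=H+u(B)\,s-u(R)\,Y .
\end{aligned}$$
Hence $u(R)Y\ge H$. ∎

For $u=\mathbf 1$, the lemma says that any $b$ entries of the vector $(|R|x_{ij})_{j\in R}$ sum to at least $1+\dots+b$. These are the inequalities of the permutahedron, which thus reappear within a single row of $x$.

**Lemma 3.** *For every $x\in Q$, the output $X$ of Rounding belongs to $\mathcal X$. It satisfies*
$$X\cdot(\ell w^\top)\le\alpha\;x\cdot(\ell w^\top)\qquad\text{for all }\ell\ge0\text{ and }u\le w\le\rho u$$
*in each of the following cases:*

1. *$\alpha=1+\sqrt\rho$;*
2. *$\alpha=\alpha_n(\rho)$ and $u=\mathbf 1$;*
3. *$\alpha=2-2/(n+1)$ and $\rho=1$.*

*Proof.* Suppose that $(h,i)\in\mathcal A$ and $h,i\in R$. Then $x_{ih}=0$, so (2) gives $x_{ik}\le x_{hk}$ for every $k$. The inequality is strict for $k=h$. Thus $s_R(i)<s_R(h)$, and $i$ is not selected while $h$ remains. This proves $X\in\mathcal X$.

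Now fix a job $i$, and let $R$ be the remaining set when $i$ is selected. The coefficient of $\ell_i$ in $X\cdot(\ell w^\top)$ is $w(R)$. It therefore suffices to prove
$$\sum_{j\in R}w_jx_{ij}\ge w(R)/\alpha. \tag{6}$$
This inequality is linear in $w$. So we may assume that, for some $B\subseteq R$, we have $w_j=\rho u_j$ on $B$ and $w_j=u_j$ on $R\setminus B$. Then $w(R)=u(R)+(\rho-1)u(B)$. Applying Lemma 2 to the subsets $R$ and $B$ gives
$$\sum_{j\in R}w_jx_{ij}\ge\frac{u(R)^2+\sum_{j\in R}u_j^2+(\rho-1)\bigl(u(B)^2+\sum_{j\in B}u_j^2\bigr)}{2u(R)}. \tag{7}$$

In case 1, let $d=u(B)/u(R)$. The right-hand side of (7) is at least $u(R)(1+(\rho-1)d^2)/2$, which is at least $w(R)/\tau$ by (4).

In case 2, let $a=|R|$ and $b=|B|$. The right-hand side of (7) is
$$\frac{a(a+1)+(\rho-1)b(b+1)}{2a}\ge\frac{w(R)}{\alpha_a(\rho)}\ge\frac{w(R)}{\alpha_n(\rho)},$$
where the last step uses Lemma 1.

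In case 3, we have $\sum_{j\in R}u_j^2\ge u(R)^2/n$. So the right-hand side of (7) is at least $w(R)(n+1)/(2n)$. ∎

### 3.3 Main Result

Lemma 3 and inequality (3) together prove the following.

**Theorem 1.** *For every acyclic $\mathcal A$, BordaLearn is deterministic and runs in polynomial time per trial. Its $\alpha$-regret is at most $\alpha\rho n^2\sqrt T$ in each of the three cases of Lemma 3.*

## 4 Randomized Online Algorithm

Call a matrix $M$ *admissible* if there is a vector $p\ge0$ such that
$$p_iu_j\le M_{ij}\le\rho\,p_iu_j\qquad(i,j\in[n]).$$
If such a vector exists, we may take $p_i=\min_jM_{ij}/u_j$. The admissible matrices form the cone defined by $M\ge0$ and $M_{ij}/u_j\le\rho M_{ik}/u_k$ for all $i,j,k$. This cone contains every $G_t$.

We first approximate the offline problem of minimizing $X\cdot M$ over $\mathcal X$ for an admissible $M$. For $S\subseteq[n]$, an order of $S$ is *feasible* if it respects $\prec$, and its cost is $\sum_{i,j\in S}X_{ij}M_{ij}$. Let $\mathrm{OPT}(S)$ be the least such cost, and let $\mathrm{OPT}=\mathrm{OPT}([n])$. Throughout this section, $\kappa=1$ if $\mathcal A=\emptyset$ and $\kappa=2$ otherwise.

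### 4.1 Approximation with an Additive Error

We will compute a distribution of positions for each job such that independent draws have small expected cost. Independent draws may violate the precedence constraints, so we draw all positions at one common quantile. The following lemma shows that this loses at most a factor of 2 on every pair.

**Lemma 4 (Coupling Lemma).** *Let $f,g:(0,1]\to[q]$ be nondecreasing, and let $\theta,\theta'$ be independent and uniform in $(0,1]$. Then*
$$\Pr[f(\theta)\le g(\theta)]\le2\Pr[f(\theta)\le g(\theta')].$$

*Proof.* Let $E=\{\theta:f(\theta)\le g(\theta)\}$, and let $e$ be its measure. Suppose that $\theta\le\theta'$. If $\theta\in E$, then $f(\theta)\le g(\theta)\le g(\theta')$. If $\theta'\in E$, then $f(\theta)\le f(\theta')\le g(\theta')$. The event that $\theta\le\theta'$ and at least one of them lies in $E$ has probability $(1-(1-e)^2)/2\ge e/2$. ∎

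**Lemma 5.** *Given an admissible $M$, a nonempty $S\subseteq[n]$ and an integer $q\ge2$, one can deterministically find a feasible order of $S$ of cost at most*
$$\kappa\,\mathrm{OPT}(S)+\frac{10\rho\,p(S)u(S)}q .$$
*The running time is $q^{O(q^4)}$ times a polynomial in the input size.*

*Proof.* If $p(S)=0$, every order costs zero. Otherwise, let
$$\Lambda=\rho\,p(S)u(S),\qquad \bar p=p/p(S),\qquad \bar u=u/u(S),\qquad \Delta=\sum_{i\in S}M_{ii}.$$
All job indices in this proof range over $S$. For $i\ne j$, write $M_{ij}=\Lambda\bar p_i\bar u_jr_{ij}$ with $r_{ij}\in[0,1]$. Put $r_{ii}=0$.

*Step 1: labelings.* A labeling $\lambda:S\to[q]$ is *monotone* if $i\prec j$ implies $\lambda(i)\le\lambda(j)$. Define
$$F(\lambda)=\sum_{i,j}\bar p_i\bar u_jr_{ij}\,\mathbf 1[\lambda(i)\le\lambda(j)].$$
Sort the jobs by a monotone labeling, breaking ties by any fixed feasible order. The result is feasible and costs at most $\Delta+\Lambda F(\lambda)$.

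Conversely, take an optimal order of $S$, and let $m_j<1$ be the total $\bar u$-weight strictly before $j$. The labeling $\lambda^*(j)=\lfloor qm_j\rfloor+1$ is monotone. For each $i$, the earlier jobs with the same label as $i$ have total $\bar u$-weight less than $1/q$. Therefore
$$\Delta+\Lambda F(\lambda^*)\le\mathrm{OPT}(S)+\Lambda/q. \tag{8}$$

*Step 2: fractional labelings.* Let $\mathcal Y$ be the polytope of arrays $y\in[0,1]^{S\times[q]}$ whose rows sum to 1 and which satisfy
$$\sum_{b\le a}y_{ib}\ge\sum_{b\le a}y_{jb}\qquad(i\prec j,\ a\in[q]).$$
Its integral points are the monotone labelings. Extend $F$ to $\mathcal Y$ by
$$F(y)=\sum_{i,a}\bar p_i\,y_{ia}\,g_{ia}(y),\qquad g_{ia}(y)=\sum_j\bar u_jr_{ij}\sum_{b\ge a}y_{jb}.$$
Since $r_{ii}=0$, this is the expected value of $F$ when the labels are drawn independently from the rows of $y$.

From any $y\in\mathcal Y$ we can compute a monotone $\lambda$ with
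$$F(\lambda)\le\kappa F(y). \tag{9}$$
Indeed, for $\theta\in(0,1]$ let $\lambda_\theta(i)=\min\{a:\sum_{b\le a}y_{ib}\ge\theta\}$. Each $\lambda_\theta$ is monotone, and Lemma 4 gives $\mathbb E_\theta F(\lambda_\theta)\le2F(y)$. There are at most $nq$ distinct labelings $\lambda_\theta$, and we take the best one. If $\mathcal A=\emptyset$, we use instead that $F$ is affine in each row. The rows can then be replaced by unit vectors, one at a time, without increasing $F$.

*Step 3: linearization.* For an array $h\in\mathbb R^{S\times[q]}$, put
$$\mathrm{err}_h(y)=\sum_{i,a}\bar p_i\,|g_{ia}(y)-h_{ia}|,\qquad U_h(y)=\sum_{i,a}\bar p_i\,y_{ia}h_{ia}+\mathrm{err}_h(y).$$
Minimizing $U_h$ over $\mathcal Y$ is a linear program. As $0\le y_{ia}\le1$, we have $F\le U_h\le F+2\,\mathrm{err}_h$ on $\mathcal Y$. Hence a minimizer $y_h$ satisfies
$$F(y_h)\le U_h(\lambda^*)\le F(\lambda^*)+2\,\mathrm{err}_h(\lambda^*). \tag{10}$$

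*Step 4: a list of candidates for $h$.* Let $k=q^4$, and let $P$ be the least prime that is at least $\max\{k,nq^2\}$. Choose a map $\phi:\mathbb Z_P\to S$ such that $|\phi^{-1}(j)|$ differs from $P\bar u_j$ by at most 1 for every $j$. For each $(\xi,\zeta)\in\mathbb Z_P^2$ and each $(a_1,\dots,a_k)\in[q]^k$, form the candidate
$$h_{ia}=\frac1k\sum_{s=1}^kr_{ij_s}\mathbf 1[a_s\ge a],\qquad\text{where }j_s=\phi(\xi+s\zeta).$$

To see that some candidate is accurate, take $(\xi,\zeta)$ uniformly at random and let $a_s=\lambda^*(j_s)$. For fixed $i$ and $a$, the $k$ summands are pairwise independent and lie in $[0,1]$. Their common mean differs from $g_{ia}(\lambda^*)$ by at most $n/P\le q^{-2}$. Their average has standard deviation at most $k^{-1/2}=q^{-2}$. Thus $\mathbb E|g_{ia}(\lambda^*)-h_{ia}|\le2q^{-2}$, and some candidate has $\mathrm{err}_h(\lambda^*)\le2/q$.

The algorithm solves the linear program for all $P^2q^k$ candidates, rounds each solution, and returns the best order. By (8)–(10), its cost is at most
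$$\Delta+\kappa\Lambda\bigl(F(\lambda^*)+4/q\bigr)\le\kappa\,\mathrm{OPT}(S)+5\kappa\Lambda/q.$$
Since $\kappa\le2$, this proves the lemma. ∎

### 4.2 Removing the Additive Error

The error in Lemma 5 may be much larger than $\mathrm{OPT}(S)$. We next split the jobs into classes on which it is small.

A subset $I$ of a set $S$ is *initial* if $j\in I$, $i\in S$ and $i\prec j$ imply $i\in I$. Repeatedly remove from the remaining jobs a nonempty initial subset that minimizes $p(I)/u(I)$. The resulting blocks $S_1,\dots,S_r$ form a Sidney decomposition [18], which can be computed in polynomial time [3, 14]. Let $z_a=p(S_a)/u(S_a)$. The construction gives three properties.

- If $i\prec j$, then the block of $i$ is no later than the block of $j$.
- We have $z_1\le\dots\le z_r$, because $S_a\cup S_{a+1}$ was a candidate when $S_a$ was chosen.
- Every initial subset $I$ of $S_a$ satisfies
$$p(I)\ge z_au(I)\qquad\text{and}\qquad p(S_a\setminus I)\le z_au(S_a\setminus I). \tag{11}$$

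Since $M$ need not have rank one, an optimal schedule may interleave the blocks. The next lemma shows that interleaving can help only for pairs of blocks with similar ratios. For $a<b$ and $X\in\mathcal X$, define
$$M(a,b)=\sum_{i\in S_a,\,j\in S_b}M_{ij},\qquad c_X(a,b)=\sum_{i\in S_a,\,j\in S_b}(M_{ij}X_{ij}+M_{ji}X_{ji}).$$
The first quantity is the cost between the two blocks when all of $S_a$ precedes $S_b$. The second is the cost between them under $X$.

**Lemma 6.**

1. *For $a<b$ and $X\in\mathcal X$, we have $M(a,b)\le\rho\,c_X(a,b)$. If $z_b\ge\rho z_a$, then $M(a,b)\le c_X(a,b)$.*
2. *If $S$ is a union of blocks whose ratios lie in $[z,Kz]$, where $z\ge0$ and $K\ge1$, then $p(S)u(S)\le2K\,\mathrm{OPT}(S)$.*

*Proof.* For part 1, let all sums range over $i\in S_a$ and $j\in S_b$, and put $N=\sum u_iu_jX_{ji}$. For fixed $j$, the jobs of $S_a$ after $j$ form the complement of an initial subset of $S_a$. For fixed $i$, the jobs of $S_b$ before $i$ form an initial subset of $S_b$. By (11),
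$$\sum M_{ij}X_{ji}\le\rho\sum p_iu_jX_{ji}\le\rho z_aN,\qquad\sum M_{ji}X_{ji}\ge\sum p_ju_iX_{ji}\ge z_bN.$$
Both claims follow, since $M(a,b)=\sum M_{ij}X_{ij}+\sum M_{ij}X_{ji}$ and $z_a\le z_b$.

For part 2, let $X$ be any feasible order of $S$. Each prefix of $X$ meets each block in an initial subset. So (11) gives
$$\sum_{i,j\in S}M_{ij}X_{ij}\ge\sum_{j\in S}u_j\sum_{i\in S}p_iX_{ij}\ge z\sum_{i,j\in S}u_iu_jX_{ij}\ge\frac{z\,u(S)^2}2\ge\frac{p(S)u(S)}{2K}.\qquad∎$$

**Theorem 2.** *Let $0<\varepsilon\le1$. Given $\mathcal A$, $u$, $\rho$ and an admissible $M$, one can deterministically find $X\in\mathcal X$ with $X\cdot M\le(\kappa+\varepsilon)\mathrm{OPT}$. The running time is a function of $\rho$ and $\varepsilon$ times a fixed polynomial in the input size.*

*Proof.* Increasing $\rho$ preserves admissibility, so assume that $\rho\ge2$ is an integer. Set
$$L=\lceil2\rho/\varepsilon\rceil,\qquad K=\rho^L,\qquad q=\lceil40\rho K/\varepsilon\rceil.$$

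For each offset $o\in\{0,\dots,L-1\}$, group the blocks into classes. The blocks with $z_a=0$ form the first class. Every other block is assigned to the class with index
$$\bigl\lfloor(\lfloor\log_\rho z_a\rfloor+o)/L\bigr\rfloor.$$
Each class consists of consecutive blocks whose ratios are within a factor $K$. Order each class by Lemma 5, and concatenate the classes in increasing order of ratio. The resulting schedule is feasible. We return the best schedule over all offsets.

By Lemma 5 and part 2 of Lemma 6, the cost within a class $S$ is at most
$$(\kappa+20\rho K/q)\,\mathrm{OPT}(S)\le(\kappa+\varepsilon/2)\,\mathrm{OPT}(S).$$

Let $X^*$ be an optimal schedule. Call a pair $a<b$ *separated* if its blocks lie in different classes, and *close* if $z_b<\rho z_a$. By part 1 of Lemma 6, the schedule for offset $o$ costs at most
$$(\kappa+\varepsilon/2)\sum_{\text{classes }S}\mathrm{OPT}(S)+\sum_{\text{separated}}c_{X^*}(a,b)+\rho\sum_{\text{separated and close}}c_{X^*}(a,b).$$
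The restriction of $X^*$ to a class $S$ costs at least $\mathrm{OPT}(S)$. Hence the first two terms total at most $(\kappa+\varepsilon/2)\mathrm{OPT}$.

For a close pair, both ratios are positive, and the integers $\lfloor\log_\rho z_a\rfloor$ and $\lfloor\log_\rho z_b\rfloor$ differ by at most 1. Such a pair is separated for at most one offset. The average of the third term over the offsets is therefore at most $\rho\,\mathrm{OPT}/L\le(\varepsilon/2)\mathrm{OPT}$. ∎

### 4.3 Main Result

The passage from an offline algorithm to an online one is due to Kakade et al. [12]. Our offline algorithm accepts only admissible matrices, so we include a short proof that queries no others. It follows the separation-or-decomposition approach of Garber [9].

**Theorem 3.** *Fix $\rho\ge1$ and $0<\varepsilon\le1$. There is a randomized algorithm that, for every $u$ and every acyclic $\mathcal A$, has expected $(2+\varepsilon)$-regret at most $7\rho n^2\sqrt T$. Its running time is polynomial in the input size and $T$. If $\mathcal A=\emptyset$, the same bound holds for its expected $(1+\varepsilon)$-regret.*

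*Proof.* Let $\beta=\kappa+\varepsilon\le3$ and $\mathcal K=[0,3]^{n\times n}$. Let $\mathcal D$ be the polytope of admissible matrices with all entries at most $1/n$. Every $M\in\mathcal D$ has $\|M\|\le1$, and $G_t/(\rho n)\in\mathcal D$. Put
$$\delta=\frac n{\sqrt T},\qquad\gamma=\frac1{3n\sqrt T},\qquad\eta=\frac3{\rho\sqrt T}.$$

The algorithm maintains $Z\in\mathcal K$, initially zero. Each trial begins with a *pass*, which sets $M^1=0$ and does the following for $s=1,\dots,T$.

1. Compute a $\beta$-approximate schedule $X^s$ for $M^s$ by Theorem 2.
2. If $(X^s-Z)\cdot M^s>\delta$, replace $Z$ by $\Pi_{\mathcal K}(Z+\delta M^s)$ and restart the pass.
3. Otherwise, set $M^{s+1}=\Pi_{\mathcal D}(M^s+\gamma(X^s-Z))$.

When a pass finishes, call the current matrix $Z_t$, and play a uniformly random member $X_t$ of $X^1,\dots,X^T$. After observing $G_t$, set $Z=\Pi_{\mathcal K}(Z_t-\eta G_t)$.

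Fix $X^*\in\mathcal X$, and let $\Phi=\|Z-\beta X^*\|^2\le9n^2$. At a restart,
$$(\beta X^*-Z)\cdot M^s\ge(X^s-Z)\cdot M^s>\delta.$$
Thus $\Phi$ decreases by at least $2\delta^2-\delta^2=n^2/T$. Each trial therefore has at most $9T$ restarts and makes $O(T^2)$ offline calls. Since restarts only decrease $\Phi$, summing (1) over the trials gives
$$\sum_t(Z_t-\beta X^*)\cdot G_t\le\frac{9n^2}{2\eta}+\frac{\eta T\rho^2n^2}2=3\rho n^2\sqrt T. \tag{12}$$

In a finished pass we have $\|X^s-Z_t\|\le3n$. Summing (1) over this pass gives, for every $M\in\mathcal D$,
$$\sum_s(X^s-Z_t)\cdot(M-M^s)\le\frac1{2\gamma}+\frac{9\gamma Tn^2}2=3\delta T.$$
Also, $(X^s-Z_t)\cdot M^s\le\delta$ for every $s$. Hence $(\mathbb EX_t-Z_t)\cdot M\le4\delta$. Taking $M=G_t/(\rho n)$ and summing over $t$ yields
$$\sum_t(\mathbb EX_t-Z_t)\cdot G_t\le4\rho n^2\sqrt T.$$
Adding (12) completes the proof. ∎

## 5 Lower Bound

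We now show that the deterministic factors of Section 3 cannot be improved. The adversary gives positive processing time only to the player's first job. It chooses the weights so that the cyclic shifts of one fixed order do well on average.

**Theorem 4.** *Let $u=\mathbf 1$, $\mathcal A=\emptyset$ and $1\le\alpha<\alpha_n(\rho)$. For every deterministic algorithm and every $T$, there is a sequence of trials on which*
$$\alpha\text{-Regret}\ \ge\ \Bigl(1-\frac\alpha{\alpha_n(\rho)}\Bigr)nT.$$
*In particular, for every $\alpha<1+\sqrt\rho$ and all sufficiently large $n$, no deterministic algorithm has $\alpha$-regret sublinear in $T$.*

*Proof.* Identify the jobs with $\mathbb Z_n$. Let $v\in[1,\rho]^n$ attain the maximum in (5), and put $V=\sum_kv_k\ge n$.

Suppose that the algorithm schedules job $i$ first in trial $t$. Give job $i$ processing time 1 and all other jobs processing time 0. Give job $i-k$ the weight $v_k$ for $k=1,\dots,n$, so that job $i$ itself has weight $v_n$. Because the algorithm is deterministic, this sequence can be fixed in advance. Every job completes at time 1, and the algorithm loses $V$ in each trial.

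Consider the $n$ schedules $(r,r+1,\dots,r+n-1)$ with $r\in\mathbb Z_n$. Job $i-k$ completes at time 1 exactly when $r\in\{i-k+1,\dots,i\}$, and otherwise it completes at time 0. The former happens in $k$ of the $n$ schedules. So in every trial, whatever $i$ is, the average loss of these schedules is
$$\frac1n\sum_kkv_k=\frac V{\alpha_n(\rho)}.$$
One of them therefore has total loss at most $TV/\alpha_n(\rho)$, and the $\alpha$-regret is at least $(1-\alpha/\alpha_n(\rho))VT$. The last statement follows from Lemma 1. ∎

The proof applies even if the algorithm is shown $\ell_t$ and $w_t$ as soon as it has committed to its first job.

**Corollary 1.** *Fix $n$ and $\rho\ge1$, and let the weights range over $[1,\rho]$. Sublinear $\alpha$-regret is achievable deterministically for all precedence constraints on $n$ jobs if and only if $\alpha\ge\alpha_n(\rho)$. When it is achievable, it is achievable in polynomial time.*

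For randomized algorithms, any lower bound on the factor must be computational, since exponential weights over $\mathcal X$ achieve the factor 1. Known results supply such a bound. Suppose that, for $u=\mathbf 1$, some fixed $\rho$ and all $\mathcal A$, expected $\alpha$-regret $\mathrm{poly}(n)\sqrt T$ is achievable in polynomial time for a constant $\alpha<2$.

As in [8, Theorem 4], present one instance of $1|prec|\sum_jC_j$ in every trial, scaled so that its largest processing time is 1. Its optimum is at least 1. After polynomially many trials, the best schedule played has expected approximation ratio at most $(\alpha+2)/2<2$. By Woeginger [21], the weighted and unweighted problems have the same approximation threshold. Bansal and Khot [2] proved that every constant ratio below 2 is NP-hard for the weighted problem, assuming their strengthening of the Unique Games Conjecture. Under that hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the constant 2 in Theorem 3 is therefore optimal.

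## 6 Conclusion

The factor $2-2/(n+1)$ of [8] extends to arbitrary known weights. When the weights are known only up to a factor $\rho$, the best deterministic factor valid for all $n$ is exactly $1+\sqrt\rho$, and repeated Borda selection attains it in polynomial time. For every fixed $\rho>1$, polynomial-time randomized algorithms do strictly better and reach $2+\varepsilon$.

The running time of our randomized algorithm is doubly exponential in $(\rho/\varepsilon)\log(2\rho)$, so it is of theoretical interest only. It remains open which factor randomized algorithms can achieve in time that is also polynomial in $\rho$. We have also not optimized the additive regret terms.
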